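# Centering conditional densities in imperfect simulation models by a randomized location functional

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohler and Krzyżak (2017) subtract a simulation model from the outcome of a technical system and estimate the conditional density of the residual. We ask which feature of the conditional distribution the model should ideally predict. Consider densities with supports of bounded length which are Hölder continuous of order $s\in(0,1)$. Two of them which are within $L_1$ distance $\delta$ after a suitable shift can be at distance of order $\delta^s$ after centering. This holds for every deterministic location functional, and the mean attains this order. We construct a randomized location functional for which the expected distance is at most of order $\delta\log(e/\delta)$, and we show that the logarithm is necessary.

Suppose that the model is evaluated exactly, the input is uniform on $[0,1]^d$, and the shape of the conditional density is Hölder continuous of order $r\le 1$ in the input. Then the worst-case $L_1$ rate of the kernel estimate improves from $n^{-rs/(r(2s+1)+d)}$ to $n^{-rs/(r(2s+1)+ds)}$, up to a logarithmic factor. The proof rests on a dimension-free simultaneous coupling. This coupling also embeds the transportation distance between $k$-point subsets of an $\ell_1$ cube into $L_1$ with distortion of the optimal order $\log k$.

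*AMS classification:* Primary 62G07; secondary 46B85, 60G55.

*Key words and phrases:* Conditional density estimation, coupling, imperfect models, $L_1$ error, location functionals.

## 1 Introduction

A computer model of a technical system rarely reproduces the experiments, and the experiments are usually few. Kohler and Krzyżak (2017) combine the two sources as follows. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, and let $g_x$ be the conditional density of the outcome $Y$ given the input $X=x$. For a measurable model $m:\mathbb R^d\to\mathbb R$, the residual $Y-m(X)$ has the conditional density
$$g_x^m=g_x(\cdot+m(x)).$$
They estimate it by the kernel method of Rosenblatt (1969), simulate from the result, and read off quantiles of $Y$. Besides tail conditions, their error bound uses the assumptions

(A1) $|g^m_x(y)-g^m_z(y)|\le C_1\|x-z\|^r$,

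(A2) $|g^m_x(u)-g^m_x(v)|\le C_2|u-v|^s$.

A change of $m$ only translates each $g_x^m$. It affects neither (A2) nor the lengths of the intervals which carry the mass. We assume throughout that $m$ can be evaluated exactly, so that no surrogate is needed. The quality of the model then enters the bound through (A1) alone. A good model is one which aligns the conditional densities at neighboring inputs. What should it predict in order to do so?

The customary answer is the regression function. Conditional means are used to align observations in Hyndman, Bashtannyk and Grunwald (1996), Hansen (2004) and Gao and Hastie (2022). An example shows what can go wrong. Let $Y$ be uniform on $[1,1+a]$ with probability $p(x)\le1/2$, and uniform on $[0,a]$ otherwise, where $a\le1/4$. If nothing is subtracted, the densities at $x$ and $z$ have $L_1$ distance $2|p(x)-p(z)|$. If the exact regression function is subtracted, their supports are disjoint as soon as $|p(x)-p(z)|>a$.

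No model can bring two densities closer than their *shape distance*
$$\rho(f,g)=\inf_{t\in\mathbb R}\|f-g(\cdot+t)\|_1 .$$
We look for one rule which nearly achieves this distance for all pairs. A *location functional* is a measurable real function $S$ of a density such that $S(f(\cdot-t))=S(f)+t$. It defines the centered density $f^S=f(\cdot+S(f))$ and the model
$$m_S(x)=S(g_x).$$
A *randomized location functional* depends, jointly measurably, also on a random seed, and is a location functional for each value of the seed. The seed is drawn once, independently of the data, and is used for all inputs.

We determine the best order of $\mathbf E\|f^S-g^S\|_1$ in terms of $\delta=\rho(f,g)$ for densities which satisfy (A2) with $s<1$ and have supports of bounded length. It is $\delta^s$ for deterministic rules and $\delta\log(e/\delta)$ for randomized rules. For the estimate of Kohler and Krzyżak (2017), this difference changes the exponent in the worst-case $L_1$ rate.

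The closest earlier work lies outside statistics. Dym, Lawrence and Siegel (2024) show for several group actions that representatives of orbits cannot be chosen continuously, and they restore continuity by weighted averaging. Simultaneous couplings of many distributions were studied by Kleinberg and Tardos (2002), Charikar (2002), Angel and Spinka (2019) and Li and Anantharam (2019). From this literature we take the idea of descending through random partitions with shared random variables. Its bounds for general transportation costs depend on the size or dimension of the ambient space, which is infinite here.

For measures on $k$ points in high dimension, Andoni, Indyk and Krauthgamer (2008) obtained an embedding into $L_1$ with two logarithmic factors. Chen, Jayaram, Levi and Waingarten (2022) showed that matchings computed from random partitions lose only a factor $\log k$, up to iterated logarithms. We use their idea of charging average distances within cells instead of diameters. Our lower bound for randomized rules adapts an argument of Khot and Naor (2006).

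We write $\mathcal D$ for the set of densities on $\mathbb R$ with the $L_1$ metric, $B(f,u)$ for its closed balls, and $\operatorname{med}(f)$ for the smallest median of $f$. Logarithms are natural, $0/0=0$, and $I_A$ is the indicator of $A$. The letter $c$ denotes positive constants which may change from line to line.

Section 2 constructs the functional, and Section 3 states its properties. Section 4 applies them to conditional density estimation. All proofs are in Section 5.

## 2 Definition of the location functional

We first construct, from a single seed, a random density $Z_\mu$ with distribution $\mu$ for every probability measure $\mu$ on $\mathcal D$.

For $f\in\mathcal D$ use the version $f(y)=\limsup_k k\int_y^{y+1/k}f$, and let $\Gamma_f=\{(y,u):0<u<f(y)\}$. The area of $\Gamma_f\triangle\Gamma_g$ is $\|f-g\|_1$. Let $\Pi=\{(\zeta_i,\tau_i):i\in\mathbb N\}$ be a Poisson process with unit intensity on $(\mathbb R\times\mathbb R_+)\times\mathbb R_+$, and set
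$$J_t(f)=\{i:\tau_i\le t,\ \zeta_i\in\Gamma_f\},\qquad C_t(f)=\{g\in\mathcal D:J_t(g)=J_t(f)\}.$$
For each $f$, the sets $J_t(f)$ are almost surely finite. Moreover
$$\mathbf P\{g\notin C_t(f)\}\le t\,\|f-g\|_1. \tag{1}$$

Let $U$ be uniform on $(0,1)$, and put $t_{-1}=0$ and $t_j=2^{j+U}$ for $j\ge0$. The *cells of level $j$* are the sets $\{f:J_{t_j}(f)=J\}$ with finite $J\subset\mathbb N$. The only nonempty cell of level $-1$ is $\mathcal D$. To each pair $(j,J)$, and thus to each cell $A$ of level $j$, attach a standard exponential variable $E_A$. The seed consists of $\Pi$, $U$ and these variables, all independent.

Given $\mu$, start from $\mathcal D$. Once a cell $P$ of level $j-1$ has been selected, select the cell $A\subseteq P$ of level $j$ which minimizes $E_A/\mu(A)$. Given $(\Pi,U)$, this chooses $A$ with probability $\mu(A)/\mu(P)$. The selected index sets are therefore distributed as $(J_{t_j}(F))_j$ for an independent $F\sim\mu$.

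By the law of large numbers, almost surely
$$t_j^{-1}\,\#\{i\in J_{t_j}(F):\zeta_i\in(-\infty,q]\times\mathbb R_+\}\to\int_{-\infty}^qF\qquad(q\in\mathbb Q).$$
Hence the selected index sets almost surely determine a density through the same limits. We call it $Z_\mu$. If any step fails, we let $Z_\mu$ be a fixed density. The construction is jointly measurable in $\mu$ and the seed. Given $(\Pi,U)$, the density $Z_\mu$ has distribution $\mu$ and lies in all selected cells almost surely.

Now let $\mu_f$ be the distribution of $f(\cdot+V)$, where $V$ has density $f$. As in Palm theory, we view $f$ from a typical point of itself. Define
$$T(f)=\operatorname{med}(f)-\operatorname{med}(Z_{\mu_f}). \tag{2}$$
All translates of $f$ have the same $\mu_f$, so $T$ is a location functional for every seed. For each $f$ we have $f^T=Z_{\mu_f}$ almost surely, and $T(f)$ has density $f$. Thus $m_T(x)$ is one possible outcome of the system at input $x$, with the outcomes at different inputs coupled in a particular way.

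## 3 Main results

For $s\in(0,1]$ and $M\ge2$, let $\mathcal G(s,M)$ consist of the densities $f$ for which there are $a\in\mathbb R$ and $b>0$, depending on $f$, with
$$\int_{|y-a|>bt}f(y)\,dy\le\frac1t\quad\text{and}\quad\|f(\cdot+bt)-f\|_1\le Mt^s\qquad(t>0). \tag{3}$$
Put $\psi(u)=u\log(eM/u)$ and $\psi(0)=0$. This function is increasing and concave on $[0,2]$.

**Theorem 1** *There is an absolute constant $c_1$ such that the functional (2) satisfies
$$\mathbf E\|f^T-g^T\|_1\le\frac{c_1}{s}\,\psi(\rho(f,g))$$
for all $s\in(0,1]$, $M\ge2$ and $f,g\in\mathcal G(s,M)$.*

**Remark 1.** The functional does not depend on $s$ or $M$, and $M$ enters the bound only logarithmically. This matters even for $s=1$. In the example of Section 1, $M$ is of order $1/a$. The mean multiplies a small distance $\delta$ by a factor of order $1/a$, whereas $T$ multiplies it by at most $c\log(e/(a\delta))$ in expectation.

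For the lower bounds we fix the constants. Let $\mathcal F_s$ be the set of densities which vanish outside some interval of length 3 and satisfy $|f(u)-f(v)|\le2|u-v|^s$. Taking $b=3/2$ shows that $\mathcal F_s\subseteq\mathcal G(s,18)$. Set
$$\omega_S(\delta)=\sup\{\mathbf E\|f^S-g^S\|_1:f,g\in\mathcal F_s,\ \rho(f,g)\le\delta\}.$$

**Theorem 2** *Let $0<s<1$. There are $c_2,c_3>0$, depending only on $s$, such that for all $\delta\in(0,1]$ the following holds.*

*a) Every deterministic location functional on $\mathcal F_s$ satisfies $\omega_S(\delta)\ge c_2\delta^s$. The mean satisfies $\omega_S(\delta)\le c_3\delta^s$.*

*b) Every randomized location functional on $\mathcal F_s$ satisfies $\omega_S(\delta)\ge c_2\delta\log(e/\delta)$. The functional (2) satisfies $\omega_T(\delta)\le c_3\delta\log(e/\delta)$.*

Theorem 1 follows from a bound for the coupling of Section 2 which involves only small ball probabilities of the two measures being compared. Define
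$$\Phi_\mu(f,\delta)=\int_0^\delta\log\frac{4}{\mu(B(f,u/4))}\cdot\log\frac\delta u\,du .$$
This quantity is nondecreasing in $\delta$ and is at least $\delta\log4$.

**Theorem 3** *For all probability measures $\mu,\nu$ on $\mathcal D$ and every coupling $\pi$ of them,
$$\mathbf E\|Z_\mu-Z_\nu\|_1\le128\int\big(\Phi_\mu(f,\|f-g\|_1)+\Phi_\nu(g,\|f-g\|_1)\big)\,\pi(df,dg).$$*

**Remark 2.** Let $\mu$ and $\nu$ be empirical measures of $k$ points each, and let $W_1$ be the transportation distance. On the supports we have $\Phi(f,\delta)\le\delta\log(4k)$, so
$$W_1(\mu,\nu)\le\mathbf E\|Z_\mu-Z_\nu\|_1\le256\log(4k)\,W_1(\mu,\nu). \tag{4}$$
The map $x\mapsto q^{-1}\sum_{i=1}^qI_{[2i+x_i,\,2i+x_i+1)}$ embeds $([0,1]^q,\ell_1)$ into $\mathcal D$ isometrically up to scale. Thus $\mu\mapsto Z_\mu$ embeds the transportation distance on its $k$-point subsets into an $L_1$ space with distortion $O(\log k)$, for every $q$.

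On $\{0,1\}^q$, the bound of Andoni, Indyk and Krauthgamer (2008) is $O(\log k\cdot\log q)$. Jayaram, Waingarten and Zhang (2024) come within iterated logarithms of $\log k$ with a hashing scheme which depends on a given data set.

Applied to the $k$ rotations of a binary word of length $k$, (4) gives a random canonical rotation. It preserves the Hamming distance modulo rotations within a factor $O(\log k)$ in expectation. Khot and Naor (2006) proved that every embedding of this metric into $L_1$ has distortion at least $c\log k$. The order in (4) is therefore optimal.

## 4 Application to conditional density estimation

Let $K$ be a density and $K_h=h^{-1}K(\cdot/h)$. Let $W_{n,i}(x)\ge0$ be weights which depend only on $x,X_1,\dots,X_n$ and sum to at most one. Set
$$\hat g^m_x=\sum_{i=1}^nW_{n,i}(x)\,K_h(\cdot-Y_i+m(X_i)),$$
$$R_n(m)=\mathbf E\|\hat g^m_X-g^m_X\|_1,\qquad V_n(m)=\mathbf E\sum_{i=1}^nW_{n,i}(X)\|g^m_{X_i}-g^m_X\|_1 .$$
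The term $V_n(m)$ is the one which (A1) serves to control. In $\mathbf ER_n(m_T)$, the outer expectation refers to the seed.

*Partitioning weights* are uniform on those $X_i$ which lie in the same cell as $x$ of a fixed countable partition of $\mathbb R^d$. *Window weights* are uniform on those $X_i$ with $\|X_i-x\|\le H$, and give the estimate (9) of Kohler and Krzyżak (2017). Both are zero if there is no such $X_i$.

Our first application compares $m_T$ with all models. It needs no smoothness in $x$ and no condition on the distribution of $X$.

**Theorem 4** *Assume $g_x\in\mathcal G(s,M)$ for all $x$. There is an absolute constant $c_4$ such that, for all $n$, $h$, $K$, all weights as above and every measurable $m$,
$$\mathbf ER_n(m_T)\le R_n(m)+\frac{c_4}s\,\psi(V_n(m)).$$
For partitioning weights,
$$\mathbf ER_n(m_T)\le\frac{c_4}s\,\psi\Big(\inf_mR_n(m)\Big).$$*

Next let $r\in(0,1]$ and $s\in(0,1)$. Let $\mathcal P$ be the class of distributions for which $X$ is uniform on $[0,1]^d$, all $g_x$ belong to $\mathcal F_s$, and $\rho(g_x,g_z)\le\|x-z\|^r$. Up to the constant, the last condition is necessary for (A1) to hold with any model at all.

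**Theorem 5** *Use window weights and a bounded density $K$ which vanishes outside $[-1,1]$. There are $c_5,c_6>0$, depending only on $d,r,s,K$, such that for all sufficiently large $n$ the following holds.*

*a) For suitable $h$ and $H$,
$$\sup_{\mathcal P}\mathbf ER_n(m_T)\le c_5\Big(\frac{(\log n)^{d/r}}n\Big)^{\frac{rs}{r(2s+1)+ds}}.$$*

*b) For every deterministic location functional $S$ and all nonrandom $h,H>0$,
$$\sup_{\mathcal P}R_n(m_S)\ge c_6\,n^{-\frac{rs}{r(2s+1)+d}}.$$
The regression function attains this order for suitable $h$ and $H$.*

**Remark 3.** The exponent in a) is the one which Remark 2 of Kohler and Krzyżak (2017) gives under (A1). The distributions used to prove b) satisfy (A1) with $m=0$. So subtracting the exact conditional mean or median can be polynomially worse than subtracting nothing.

**Remark 4.** Like the regression function, $m_T$ is defined by the true conditional distributions. It is a target for modeling, and we make no claim about learning it from the $n$ observations or approximating it by a smooth surrogate. For one given partition, a good model is easy to describe: align all densities within each cell. The point of Theorem 4 is that one model, which at $x$ uses only $g_x$, works for all partitions, sample sizes and input distributions. The resulting estimate of the distribution function of $Y$ has expected uniform error at most $R_n(m)$, so the upper bounds carry over to it. Our lower bounds concern the conditional density only.

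## 5 Proofs

### 5.1 A bound on the cost of the coupling

**Lemma 1** *Let $p,q$ be probability vectors on a countable set, and let $E_l$ be independent standard exponential variables. For $i\ne j$, the probability that $i$ minimizes $E_l/p_l$ and $j$ minimizes $E_l/q_l$ is at most
$$(p_i-q_i)_+\,q_j+p_i\,(q_j-p_j)_+ .$$*

**Proof.** We may assume $p_i,q_j>0$. Conditioning on $a=E_i/p_i$ and $b=E_j/q_j$ shows that the probability equals
$$p_iq_j\iint_{ap_i\ge bq_i,\ bq_j\ge ap_j}\exp\Big(-\sum_l\max\{ap_l,bq_l\}\Big)\,da\,db .$$
The sum is at least $\max\{a,b\}$. On $\{a\le b\}$, the variable $a$ is confined to an interval of length $b(1-q_i/p_i)_+$. Since $\int_0^\infty be^{-b}db=1$, this region contributes at most $(p_i-q_i)_+q_j$. The other region is symmetric. $\square$

We will use the Mecke formula
$$\mathbf E\sum_{p\in\Pi}G(p,\Pi)=\int\mathbf E\,G(p,\Pi\cup\{p\})\,dp$$
for measurable $G\ge0$ (Last and Penrose (2017), Theorem 4.1). For a measure $\kappa$ on $\mathcal D$ of mass at most one, set
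$$D_t^\kappa(f)=\frac1{\kappa(C_t(f))}\int_{C_t(f)}\|f-z\|_1\,\kappa(dz).$$
The next lemma says that a cell with large average distance loses mass quickly.

**Lemma 2** *For all $f\in\mathcal D$ and $t>0$,
$$\int_0^t\mathbf ED_v^\kappa(f)\,dv\le\mathbf E\log\frac1{\kappa(C_t(f))}.$$*

**Proof.** Let $k_v=\kappa(C_v(f))$, and define $k_{v-}$ in the same way from the points with $\tau_i<v$. The times $\tau_i$ are almost surely distinct. So the intervals $(k_{\tau_i},k_{\tau_i-}]$ with $\tau_i\le t$ are disjoint subsets of $[k_t,1]$, and
$$\sum_{i:\tau_i\le t}\frac{k_{\tau_i-}-k_{\tau_i}}{k_{\tau_i-}}\le\int_{k_t}^1\frac{du}u=\log\frac1{k_t}.$$
An added point $(\zeta,v)$ removes from the cell exactly those $z$ with $\zeta\in\Gamma_f\triangle\Gamma_z$. The integral over $\zeta$ of the removed fraction is $D_v^\kappa(f)$. The Mecke formula gives the assertion. $\square$

**Lemma 3** *Let $\sigma\ge\mu/2$ be a probability measure, let $\delta=\|f-g\|_1>0$, and let $\tau$ be the smallest $\tau_i$ with $\zeta_i\in\Gamma_f\triangle\Gamma_g$. Then
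$$\mathbf E\sum_{j\ge-1}I_{\{\tau\le t_{j+1}\}}D^\sigma_{t_j}(f)\le8\,\Phi_\mu(f,\delta).$$*

**Proof.** Write $\Phi=\Phi_\mu(f,\delta)$ and $D_t=D_t^\sigma(f)$, and put
$$\Lambda(t)=\int_0^1\log\frac2{\sigma(B(f,v/(2t)))}\,dv .$$

*In the first step* we bound the right-hand side of Lemma 2. By (1) and Markov's inequality, $C_t(f)$ contains less than half of the $\sigma$-mass of $B(f,u)$ with probability at most $2ut$. Taking $u=v/(2t)$ bounds the upper $v$-quantile of $\log(1/\sigma(C_t(f)))$ by the integrand of $\Lambda(t)$. Integration over $v$ and Lemma 2 give
$$\int_0^t\mathbf ED_v\,dv\le\Lambda(t). \tag{5}$$

Let $\zeta$ be uniform on $\Gamma_f\triangle\Gamma_g$ and independent of the seed. Let $\sigma_\zeta$ be the restriction of $\sigma$ to $\{z:\zeta\notin\Gamma_f\triangle\Gamma_z\}$. A given $z\in B(f,u)$ is removed by this restriction with probability at most $u/\delta$. It lies outside $C_{1/\delta}(f)$ with probability at most $u/\delta$. The same argument therefore yields
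$$\int_0^{1/\delta}\mathbf ED_t^{\sigma_\zeta}(f)\,dt\le\Lambda(2/\delta). \tag{6}$$

The function $\Lambda$ is nondecreasing, and the product of two independent uniform variables has density $\log(1/v)$. Since $\sigma\ge\mu/2$, it follows that
$$\delta\Lambda(2/\delta)\le\delta\int_0^1\Lambda\Big(\frac2{\delta v}\Big)dv\le\Phi. \tag{7}$$

*In the second step* we treat small and large times separately. Bound $I_{\{\tau\le2t\}}$ by the number of points of $\Pi$ in $(\Gamma_f\triangle\Gamma_g)\times[0,2t]$. An added point with time at most $t$ replaces $\sigma$ by $\sigma_\zeta$ in $D_t$, and a later point has no effect. The Mecke formula gives
$$\mathbf E\{I_{\{\tau\le2t\}}D_t\}\le t\delta\,\big(\mathbf ED_t^{\sigma_\zeta}(f)+\mathbf ED_t\big).$$
By (5)–(7),
$$\int_0^{1/\delta}\mathbf E\{I_{\{\tau\le2t\}}D_t\}\frac{dt}t\le2\Phi .$$
For large times, write $1/t=\int_t^\infty v^{-2}dv$ and use (5) and (7):
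$$\int_{1/\delta}^\infty\mathbf ED_t\frac{dt}t\le\int_{1/\delta}^\infty\frac{\Lambda(v)}{v^2}\,dv=\delta\int_0^1\Lambda\Big(\frac1{\delta v}\Big)dv\le\Phi .$$

*In the third step* we sum over the levels. Averaging over $U$ shows that the terms with $j\ge0$ contribute
$$\frac1{\log2}\int_1^\infty\mathbf E\{I_{\{\tau\le2t\}}D_t\}\frac{dt}t\le\frac{3\Phi}{\log2}.$$
The term $j=-1$ contributes at most $2\,\mathbf P\{\tau\le2\}\le4\delta\le2\Phi/\log2$. Finally, $5/\log2<8$. $\square$

**Proof of Theorem 3.** Condition on $(\Pi,U)$ and put $\sigma=(\mu+\nu)/2$. Write $\mu_A=\mu(\cdot\mid A)$, and similarly $\nu_A$ and $\sigma_A$. For finite measures set $D(\alpha,\beta)=\iint\|f-g\|_1\,\alpha(df)\beta(dg)$.

If the selections for $\mu$ and $\nu$ agree at all levels, then $Z_\mu=Z_\nu$. Otherwise they share a last cell $P$, of level $j-1$, and continue into different cells $A,A'\subseteq P$. From then on they use disjoint families of exponential variables. So the conditional expected cost is $D(\mu_A,\nu_{A'})$.

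Both selections reach $P$ with probability at most $\min\{\mu(P),\nu(P)\}$, which we may assume positive. Apply Lemma 1 with $p_A=\mu(A)/\mu(P)$ and $q_A=\nu(A)/\nu(P)$. Its first term contributes at most $D(\alpha,\beta)$, where $\theta=\mu(P)/\nu(P)$ and
$$\alpha=\sum_{A\subseteq P}(\mu(A)-\theta\nu(A))_+\,\mu_A,\qquad\beta=\frac{\nu(\cdot\cap P)}{\max\{\mu(P),\nu(P)\}}\le2\sigma_P .$$
We have
$$(\mu(A)-\theta\nu(A))_+\le(\mu(A)-\nu(A))_++(1-\theta)_+\,\mu(A).$$
If $\mu(A)>\nu(A)$, then $\mu_A\le2\sigma_A$. If $\theta<1$, then $\mu(\cdot\cap P)/\nu(P)\le2\sigma_P$. Hence
$$\alpha\le2\sum_{A\subseteq P}(\mu(A)-\nu(A))_+\,\sigma_A+2(\nu(P)-\mu(P))_+\,\sigma_P .$$
The second term of Lemma 1 is treated by exchanging $\mu$ and $\nu$. So $P$ contributes at most
$$4\sum_{A\subseteq P}|\mu(A)-\nu(A)|\,D(\sigma_A,\sigma_P)+4|\mu(P)-\nu(P)|\,D(\sigma_P,\sigma_P). \tag{8}$$

For any cell $A$,
$$|\mu(A)-\nu(A)|\le\pi\{f\in A,g\notin A\}+\pi\{g\in A,f\notin A\}.$$
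The triangle inequality gives $D(\sigma_A,\sigma_P)\le D^\sigma_{t_j}(z)+D^\sigma_{t_{j-1}}(z)$ for $z\in A$, and $D(\sigma_P,\sigma_P)\le2D^\sigma_{t_{j-1}}(z)$ for $z\in P$. A cell of level $j$ or $j-1$ separates $f$ and $g$ only if the time $\tau=\tau(f,g)$ of Lemma 3 is at most $t_j$. Summing (8) over all cells and levels thus gives at most
$$16\int\sum_{j\ge-1}I_{\{\tau(f,g)\le t_{j+1}\}}\big(D^\sigma_{t_j}(f)+D^\sigma_{t_j}(g)\big)\,\pi(df,dg).$$
Take expectations and apply Lemma 3 to both terms. $\square$

### 5.2 Proof of Theorem 1

Translating $g$ does not change $g^T$. It therefore suffices to prove the bound with $\delta=\|f-g\|_1>0$ in place of $\rho(f,g)$.

Choose $V\sim f$ and $V'\sim g$ with $\mathbf P\{V\ne V'\}=\delta/2$. Let $\pi$ be the joint distribution of $F=f(\cdot+V)$ and $g(\cdot+V')$. Their distance is $\delta$ on $\{V=V'\}$ and is always at most 2. By Theorem 3 and symmetry, it remains to show
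$$\mathbf E\Phi_{\mu_f}(F,\delta)+\mathbf E\{I_{\{V\ne V'\}}\Phi_{\mu_f}(F,2)\}\le\frac cs\,\psi(\delta). \tag{9}$$

Fix $u\in(0,2]$ and put $w=(u/(4M))^{1/s}\le1$. By (3),
$$Q:=\mu_f(B(F,u/4))\ge\int_{V-bw}^{V+bw}f .$$
Partition $[a-bt,a+bt]$ into at most $2t/w+1$ intervals of length at most $bw$. If $Q\le\eta$, then $V$ lies outside this range or in an interval of mass at most $\eta$. Hence
$$\mathbf P\{Q\le\eta\}\le1/t+(2t/w+1)\eta .$$
With $\eta=we^{-z}$ and $t=e^{z/2}$ we get $\mathbf P\{\log(w/Q)\ge z\}\le4e^{-z/2}$ for $z\ge0$. For an event $\mathcal E$ of probability $p>0$, integration of $\min\{p,4e^{-z/2}\}$ gives
$$\mathbf E\Big\{I_{\mathcal E}\log\frac4Q\Big\}\le p\Big(\log4+\frac1s\log\frac{4M}u+2\log\frac4p+2\Big).$$

Use this with $p=1$ and with $p=\delta/2$. Since $\int_0^\delta\log(\delta/u)\,du=\delta$ and $\int_0^\delta\log^2(\delta/u)\,du=2\delta$, the left-hand side of (9) is at most
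$$\delta\Big(c+\frac{\log(4M/\delta)+2}s\Big)+\delta\Big(c+\frac{\log(2M)+2}s+2\log\frac8\delta\Big).$$
As $\delta\le2\le M$, this proves (9). $\square$

### 5.3 Proof of Theorem 2

The upper bound in b) follows from Theorem 1. For the mean, let $f,g\in\mathcal F_s$ satisfy $\|f-g\|_1<2$. Their supports meet, so both vanish outside an interval of length 6. Their means thus differ by at most $3\|f-g\|_1$. Together with
$$\|g(\cdot+t)-g\|_1\le12|t|^s, \tag{10}$$
this gives the upper bound in a).

*In the first step* of the proof of the lower bounds we construct a family of densities. Let $\phi(y)=(1-|y|)_+$. Its integer translates sum to one, so for bounded 1-periodic $G$ and all $t$,
$$\int\phi(y+t)G(y)\,dy=\int_0^1G(y)\,dy. \tag{11}$$
For $k,N\in\mathbb N$ put $w=1/(kN)$ and $\varepsilon=w^s/(4\pi)$. For $\xi\in\{-1,1\}^k$, indexed modulo $k$, set
$$b_\xi(y)=\xi_{\lfloor y/w\rfloor}\sin(2\pi y/w),\qquad f_\xi=\phi\cdot(1+\varepsilon b_\xi).$$
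By (11) and the bound $|b_\xi(u)-b_\xi(v)|\le2\pi(|u-v|/w)^s$, we have $f_\xi\in\mathcal F_s$.

Let $\xi^{(i)}$ be $\xi$ with its $i$-th sign changed, and let $(R\xi)_i=\xi_{i-1}$. Then, for $l\ge0$,
$$\|f_\xi-f_{\xi^{(i)}}\|_1\le2\varepsilon/k,\qquad\|f_\xi(\cdot-lw)-f_{R^l\xi}\|_1\le4lw. \tag{12}$$
The second difference equals $(\phi(\cdot-lw)-\phi)(1+\varepsilon b_{R^l\xi})$, so its supremum norm is also at most $4lw$.

Put $\gamma_j(\xi,\xi')=k^{-1}\sum_i\xi_i\xi'_{i+j}$. We claim that, with $j=\lfloor t/w\rfloor$,
$$|\gamma_j(\xi,\xi')|,\ |\gamma_{j+1}(\xi,\xi')|\le\tfrac12\quad\Longrightarrow\quad\|f_\xi-f_{\xi'}(\cdot+t)\|_1\ge\varepsilon/4. \tag{13}$$
To see this, integrate the difference against $b_\xi$, which is bounded by one. By (11) the result is
$$\varepsilon\Big(\frac12-\int_0^1b_\xi(y)b_{\xi'}(y+t)\,dy\Big).$$
The last integral equals $\alpha\gamma_j+\beta\gamma_{j+1}$, where
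$$|\alpha|+|\beta|\le\int_0^1|\sin(2\pi u)\sin(2\pi(u+t/w))|\,du\le\tfrac12 .$$
This proves (13).

Let $\xi,\xi'$ be independent and uniform. By the bounded differences inequality, each of the events $|\gamma_j(\xi,\xi')|>1/2$, and each of the events $|\gamma_j(\xi,\xi)|>1/2$ with $j\not\equiv0$, has probability at most $2e^{-k/32}$. From now on, $k$ is so large that $2ke^{-k/32}\le1/2$.

*In the second step* we prove a). Take $N=1$ and fix $\xi$ with $|\gamma_j(\xi,\xi)|\le1/2$ for all $j\not\equiv0$. The sequence $l\mapsto S(f_{R^{2l}\xi})$ is periodic, so it cannot be strictly increasing. After rotating $\xi$ we may assume
$$t:=S(f_{R^2\xi})-S(f_\xi)\le0 .$$
The distance between the two centered densities is $\|f_\xi-f_{R^2\xi}(\cdot+t)\|_1$.

Suppose first that $t\ge-1/4$. We have $\gamma_j(\xi,R^2\xi)=\gamma_{j-2}(\xi,\xi)$, and the two lags $j-2$ and $j-1$ which occur in (13) lie in $[-k/4-3,-1]$. So the distance is at least $\varepsilon/4$. If $t<-1/4$, the distance is at least
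$$\|\phi-\phi(\cdot+t)\|_1-2\varepsilon\ge15/32-2\varepsilon\ge\varepsilon/4 .$$

Choose the smallest admissible $k\ge8/\delta$, and set $f=f_\xi(\cdot-2w)$ and $g=f_{R^2\xi}$. By (12), we have found $f,g\in\mathcal F_s$, both vanishing outside $[-1,2]$, with
$$\|f-g\|_1\le\delta,\qquad\|f-g\|_\infty\le\delta,\qquad\|f^S-g^S\|_1\ge c\,\delta^s. \tag{14}$$

*In the third step* we prove b). Take $N=\lceil(4\pi k^{1+s})^{1/(1-s)}\rceil$, so that $1/N\le\varepsilon/k$. Fix one representative in each class of rotations, and let $F_\xi$ be the density belonging to the representative of $\xi$. By (12),
$$\rho(F_\xi,F_{\xi^{(i)}})\le2\varepsilon/k+8/N\le\delta_k:=10\varepsilon/k .$$
By (13), independent uniform $\xi,\xi'$ satisfy $\rho(F_\xi,F_{\xi'})\ge\varepsilon/4$ with probability at least $1/2$.

Kahn, Kalai and Linial (1988) proved that every $G:\{-1,1\}^k\to\{0,1\}$ satisfies
$$\max_i\mathbf P\{G(\xi)\ne G(\xi^{(i)})\}\ge c\,\mathbf{Var}(G(\xi))\,\frac{\log k}k$$
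with an absolute constant $c$. If $G$ is invariant under rotations, these probabilities do not depend on $i$. Hence
$$\mathbf E|G(\xi)-G(\xi^{(1)})|\ge c\,\frac{\log k}k\,\mathbf E|G(\xi)-G(\xi')| .$$
Apply this to $G(\xi)=I_{\{F_\xi^S(y)>u\}}$, and integrate over $u>0$, $y$ and the seed. Centered densities are at least their shape distance apart, so
$$\omega_S(\delta_k)\ge\mathbf E\|F^S_\xi-F^S_{\xi^{(1)}}\|_1\ge c\,\frac{\log k}k\cdot\frac\varepsilon8\ge c\,\delta_k\log k .$$
The ratio of $\delta_k$ and $k^{-(1+s)/(1-s)}$ is bounded above and below by positive constants depending only on $s$. Since $\omega_S$ is nondecreasing, b) follows for all $\delta\in(0,1]$. $\square$

### 5.4 Proof of Theorem 4

Given $X,X_1,\dots,X_n$, let $Y_1',\dots,Y_n'$ be independent with density $g_X$, and set
$$R_n^0=\mathbf E\Big\|\sum_iW_{n,i}(X)K_h(\cdot-Y_i')-g_X\Big\|_1 .$$
This number does not depend on a model. Given $m$, couple $Y_i-m(X_i)$ with $Y_i'-m(X)$, independently for different $i$, so that they differ with conditional probability $\frac12\|g^m_{X_i}-g^m_X\|_1$. Each disagreement changes the estimate by at most $2W_{n,i}(X)$ in $L_1$. Hence
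$$|R_n(m)-R_n^0|\le V_n(m). \tag{15}$$

We have $\rho(g_{X_i},g_X)\le\|g^m_{X_i}-g^m_X\|_1$. So Theorem 1 and Jensen's inequality give $\mathbf EV_n(m_T)\le(c_1/s)\psi(V_n(m))$. Applying (15) to both models yields
$$\mathbf ER_n(m_T)\le R_n(m)+V_n(m)+\frac{c_1}s\psi(V_n(m)).$$
The first assertion follows because $u\le\psi(u)$ on $[0,2]$.

For partitioning weights, a cell $A$ contributes to $V_n(m)$ at most $\mathbf P_X(A)\,\mathbf E\|g^m_{X'}-g^m_{X''}\|_1$. Here $X',X''$ have distribution $\mathbf P_X(\cdot\mid A)$ and are independent of each other and of the data. Since $\hat g^m_{X'}=\hat g^m_{X''}$, the triangle inequality gives $V_n(m)\le2R_n(m)$. Monotonicity and concavity imply $\psi(V_n(m))\le2\psi(R_n(m))$. Now take the infimum over $m$. $\square$

### 5.5 Proof of Theorem 5

Let $N(x)$ be the number of $X_i$ with $\|X_i-x\|\le H$.

*In the first step* we prove the upper bounds. Let $h,H\le1$. A kernel estimate based on $N\ge1$ observations from a density in $\mathcal F_s$ has expected $L_1$ error at most
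$$12h^s+\Big(\frac{5\int K^2}{Nh}\Big)^{1/2},$$
by (10) and the Cauchy–Schwarz inequality. For $N=0$ the error is one. The variable $N(x)$ is binomial with success probability at least $cH^d$, so $\mathbf E\{1/(N(x)+1)\}\le c/(nH^d)$. By (15), every deterministic or randomized $S$ satisfies
$$\mathbf ER_n(m_S)\le c\big(h^s+(nH^dh)^{-1/2}\big)+\omega_S(H^r).$$
Let $\eta$ be the asserted rate without its constant, put $h=\eta^{1/s}$, and apply Theorem 2. For $T$ choose $H=(\eta/\log n)^{1/r}$. For the mean choose $H=\eta^{1/(rs)}$.

For the lower bound write $m=m_S$, $R^*=\sup_{\mathcal P}R_n(m)$ and $\bar H=\min\{H,1\}$. Let $Q_x$ be the uniform distribution on $\{z\in[0,1]^d:\|z-x\|\le H\}$. Given $N(x)\ge1$, the mean of $\hat g^m_x$ is $K_h*\int g_z^m\,Q_x(dz)$. Given $N(x)=0$, the error is one. So
$$\mathbf E\|\hat g_x^m-g_x^m\|_1\ge\tfrac12\beta(x),\quad\text{where }\beta(x)=\Big\|K_h*\int g^m_z\,Q_x(dz)-g_x^m\Big\|_1. \tag{16}$$

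*In the second step* we show $R^*\ge c\min\{h,1\}^s$. Let all $g_x$ equal the density $f_\xi$ of Section 5.3 with $k=1$ and $N=\lceil1/h\rceil$. By (11), its Fourier transform has modulus $\varepsilon/2$ at $2\pi N$. The modulus of the Fourier transform of $K$ is bounded away from one on $[2\pi,\infty)$, and $Nh\ge1$. Thus $\beta(x)\ge cN^{-s}$, and (16) gives the claim.

*In the third step* we show, for $h\le1/16$,
$$R^*\ge c\min\{1,(n\bar H^dh)^{-1/2}\}.$$
Let all $g_x$ equal $\phi$. Then $m$ is constant, and we may take it to be zero. For $|y|\le1/2$, the variable $K_h(y-Y)$ is bounded by $\|K\|_\infty/h$. Its variance is at least $\int K^2/(4h)-1\ge1/(16h)$. A sum $\Sigma$ of $N$ independent centered copies satisfies
$$\mathbf E\Sigma^4\le3(\mathbf E\Sigma^2)^2+ch^{-2}\,\mathbf E\Sigma^2 .$$
By Hölder's inequality,
$$\frac{\mathbf E|\Sigma|}N\ge\frac{(\mathbf E\Sigma^2)^{3/2}}{N(\mathbf E\Sigma^4)^{1/2}}\ge c\min\{1,(Nh)^{-1/2}\}.$$
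The mean absolute deviation from any constant is at least half of that from the mean. Also $N(x)\le2n(2\bar H)^d$ with probability at least $1/2$. Integration over $y$ and $x$ gives the claim.

*In the fourth step* we show $R^*\ge c\bar H^{rs}$. Let $L=\lceil1/(\kappa\bar H)\rceil$, where $\kappa\in(0,1)$ will depend only on $d$. Take $f,g$ from (14) with $\delta=(4L)^{-r}$. Their mixtures belong to $\mathcal F_s$. Replace $f,g$ by two mixtures whose centered distance $\Delta$ is at least half of the supremum of such distances. Then (14) still holds, with a smaller constant. In addition, any two centered mixtures are within $2\Delta$ of each other.

Let $\lambda:[0,1]^d\to[0,1]$ be a $4L$-Lipschitz function of the first coordinate with period $1/L$. Let it equal 0 on the first quarter and 1 on the third quarter of each period. Set
$$g_x=(1-\lambda(x))f+\lambda(x)g .$$
Since $|\lambda(x)-\lambda(z)|\le(4L\|x-z\|)^r$, this defines a member of $\mathcal P$. It satisfies (A1) with the zero model and $C_1=1$.

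For $x$ in a first quarter, let $x'=x+(1/(2L),0,\dots,0)$. The supports of $Q_x$ and $Q_{x'}$ have volume at least $c\bar H^d$. Their symmetric difference meets each line parallel to the first axis in length at most $1/L$. Its volume is therefore at most $2^{d-1}\kappa\bar H^d$. For small $\kappa$ we obtain $\sup_A|Q_x(A)-Q_{x'}(A)|\le1/4$, and so
$$\Big\|\int g_z^m\,Q_x(dz)-\int g^m_z\,Q_{x'}(dz)\Big\|_1\le\Delta/2 .$$
Convolution with $K_h$ does not increase this norm, while $\|g^m_x-g^m_{x'}\|_1=\Delta$. Hence $\beta(x)+\beta(x')\ge\Delta/2$. The first quarters have total volume $1/4$, so (16) gives $R^*\ge\Delta/16\ge c\bar H^{rs}$.

If $h>1/16$, the second step proves b). Otherwise put $\eta=n^{-rs/(r(2s+1)+d)}$. If $h^s\ge\eta$ or $\bar H^{rs}\ge\eta$, the second or the fourth step applies. In the remaining case,
$$n\bar H^dh\le n\,\eta^{d/(rs)+1/s}=\eta^{-2},$$
and the third step gives $R^*\ge c\eta$. $\square$
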